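\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}
\usepackage[numbers,compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bxt}{\widetilde{\bm{x}}}
\newcommand{\bxnn}{\widetilde{\bm{x}}_{(1)}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bh}{\bm{h}}
\newcommand{\alg}{\mathsf{ResMem}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof of the ResMem risk bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

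\begin{document}

\maketitle

\begin{abstract}
Residual memorization (ResMem) corrects a trained model with a nearest-neighbor fit of its training residuals.
Yang et al.\ (2023) bounded its test risk for linear regression over a norm ball that is too small to contain the target.
Their proof uses Lagrange duality, a matrix power series and a matrix concentration inequality.
We give a self-contained, one-page proof that needs none of these.
The observation behind it is that the \emph{curvature of the constraint} bounds the error of the base model, on every training set, by the error of a single sample mean.
The argument also gives a stronger bound: the two rates $n^{-2/3}$ and $(\log n/n)^{1/d}$ improve to $n^{-1}$ and $n^{-2/d}$, with explicit constants.
\end{abstract}

\section{Introduction}

A model that is too small for its task makes errors that more training data will not remove.
The \emph{ResMem} algorithm of \citet{resmem} addresses this by storing the model's training residuals and adding the residuals of nearby training points to each prediction.
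The main theorem of that work (\cite[Section 3.4]{resmem}) concerns least squares in $\R^d$ over a ball of radius $L<1$, with a target of norm $1$.
It states that, given $n$ samples, ResMem has test risk at most a universal constant times
\begin{equation}
\label{eqn:original}
d^2L^2n^{-2/3}+d^2(1-L)^2\left[\frac{\log(n^{1/d})}{n}\right]^{1/d}.
\end{equation}

Most of the original proof is spent on the first term.
It solves the KKT system of the constrained problem, expands the solution in a Neumann series, and estimates the random Lagrange multiplier.
These steps take place on the event that the sample covariance is close to the identity, whose probability is then bounded by a matrix Bernstein inequality.
One may therefore ask:
\emph{does the analysis of ResMem need the spectrum of the sample covariance at all?}

We show that it does not.
Fitting the data at least as well as the population optimum confines the estimator to a half-space.
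When a certain sample mean is close to its expectation, this half-space meets the constraint ball in only a small cap.
Expanding two squares makes this precise, and a variance computation finishes the estimate.

\noindent The contributions of this note are:
\begin{enumerate}[label=(\arabic*), leftmargin=20pt]
\item a deterministic inequality for the base model (Lemma~\ref{lem:cap}), which replaces the duality, perturbation and matrix concentration steps and also holds when $n<d$;
\item a complete elementary proof of the bound \eqref{eqn:original}, uniform in $d$, $L$ and $n\geq2$, in which both terms come out with faster rates (Theorem~\ref{thm:main}).
\end{enumerate}

\section{Related work}

Section~\ref{sec:prior} compares our argument with the original one, and Section~\ref{sec:techniques} gives the sources of the techniques we use.
No result cited here is invoked in the proofs.

\subsection{The ResMem bound: prior work}
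\label{sec:prior}

The only earlier proof we know of is in Appendices A and B of \citet{resmem}.
We keep its split of the target into a learnable part and a remainder, and essentially its split of the risk into two terms.
We estimate both terms differently.

The new estimate also closes a gap concerning uniformity in $d$.
Appendix B.2 of \cite{resmem} bounds the mean squared parameter error by
$\varepsilon^2+16L^2d\exp[-n\varepsilon^2/(2(d+2)(1+\varepsilon))]$
and takes $\varepsilon=n^{-1/3}$ to reach the order $dL^2n^{-2/3}$.
At $n=d^3$ the former expression is at least $L^2d$ and the latter equals $L^2/d$, so this step does not give a universal constant as written.
Equation~\eqref{eqn:param} below shows that the claimed estimate is nevertheless true.

\subsection{Relation to existing techniques}
\label{sec:techniques}

\paragraph{Curved constraint sets.}
The idea that curvature of the feasible set can stand in for curvature of the objective goes back at least to \citet{levitin}.
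\citet{huang} used it to prove fast rates for follow-the-leader with linear losses.
Closest to our argument is the work of \citet{tsuchiya} on stochastic online convex optimization: our inequality \eqref{eqn:feasible} is their inequality for sphere-enclosed sets, specialized to a ball.
The bounds of \cite{huang,tsuchiya} have the norm of a mean gradient in the denominator, which here would be of order $1-L$.
In the present problem this factor cancels, because every residual of the population optimum is $1-L$ times the label.

\paragraph{The basic inequality for least squares.}
Comparing the training loss of an estimator with that of a fixed feasible point is a standard first step~\citep{wainwright}.
One usually goes on to bound the resulting quadratic term from below, which calls for an eigenvalue estimate.
We use only that this term is nonnegative.

\paragraph{Nearest neighbor distances.}
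The rate $n^{-2/d}$ for the squared nearest-neighbor distance is classical~\citep{biau}, and we claim no novelty for Lemma~\ref{lem:nn}.
It is an instance of the moment bound of \citet[Lemma 3]{leluc} for measures that give mass at least $cr^d$ to balls of radius $r$.
We prove it directly by the usual integration of the tail.
Convexity of the support removes the separate treatment of the boundary in \cite[Lemma A.1]{resmem}.

\section{Theoretical results}

We recall the problem of \cite{resmem} (Section~\ref{sec:setting}), reduce the risk to two terms (Section~\ref{sec:decomp}), and then state the bound (Section~\ref{sec:main}).

\subsection{Assumptions and setting}
\label{sec:setting}

Throughout, $d,n\geq1$ are integers, $\|\cdot\|$ is the Euclidean norm, and $B=\sqrt{d+2}$.

\begin{assumption}[Covariates]
\label{ass:dist}
The training covariates $\bx_1,\dots,\bx_n$ and the test covariate $\bxt$ are independent and uniform on $\cB=\{\bx\in\R^d:\|\bx\|\leq B\}$.
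\end{assumption}

Since $\E\|\bx_1\|^2=B^2d/(d+2)=d$, rotational symmetry gives $\E\,\bx_1\bx_1^{\mathsf T}=\bm I$.

\begin{assumption}[Target and constraint]
\label{ass:target}
The labels are $y_i=f_\star(\bx_i)$, where $f_\star(\bx)=\ip{\btheta_\star}{\bx}$ and $\|\btheta_\star\|=1$.
The base model is linear, with parameter norm at most $L$ for some $0\leq L<1$.
\end{assumption}

The base model is $f_n(\bx)=\ip{\btheta_n}{\bx}$, where
\begin{equation}
\label{eqn:erm}
\btheta_n\in\operatorname*{argmin}_{\|\btheta\|\leq L}\ \frac1n\sum_{i=1}^n\left[\ip{\btheta}{\bx_i}-y_i\right]^2.
\end{equation}
Writing $\bxnn$ for a training covariate closest to $\bxt$, ResMem predicts
\begin{equation}
\label{eqn:rule}
f_n^{\alg}(\bxt)=f_n(\bxt)+f_\star(\bxnn)-f_n(\bxnn).
\end{equation}
If $\btheta_n$ or $\bxnn$ is not unique, any measurable choice is allowed.
Expectations are over both the training set and $\bxt$.

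\subsection{A decomposition of the prediction error}
\label{sec:decomp}

As in \cite{resmem}, write $\btheta_\star=\btheta_\infty+\btheta_\perp$, where $\btheta_\infty=L\btheta_\star$ is the feasible point closest to the target and $\btheta_\perp=(1-L)\btheta_\star$.
Put $\bh=\bxt-\bxnn$.
By \eqref{eqn:rule} and linearity,
\[
f_n^{\alg}(\bxt)-f_\star(\bxt)=\ip{\btheta_n-\btheta_\star}{\bh}=\ip{\btheta_n-\btheta_\infty}{\bh}-\ip{\btheta_\perp}{\bh}.
\]
Since $(a-b)^2\leq2a^2+2b^2$,
\begin{equation}
\label{eqn:decomp}
\E\left[f_n^{\alg}(\bxt)-f_\star(\bxt)\right]^2
\leq 2\,\underbrace{\E\ip{\btheta_n-\btheta_\infty}{\bh}^2}_{T_1}+2\,\underbrace{\E\ip{\btheta_\perp}{\bh}^2}_{T_2}.
\end{equation}
Here and below, the square is taken inside the expectation.

\subsection{Main theoretical result}
\label{sec:main}

The following theorem is proved in Appendix~\ref{sec:proof}, using one lemma from Appendix~\ref{sec:nn}.

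\begin{theorem}[Risk of ResMem]
\label{thm:main}
Under Assumptions~\ref{ass:dist} and~\ref{ass:target}, for all $d,n\geq1$,
\begin{equation}
\label{eqn:new}
\E\left[f_n^{\alg}(\bxt)-f_\star(\bxt)\right]^2
\leq\frac{32(d+2)^2L^2}{n}+16(d+2)(1-L)^2n^{-2/d}.
\end{equation}
In particular, for all $d\geq1$ and $n\geq2$,
\begin{equation}
\label{eqn:old}
\E\left[f_n^{\alg}(\bxt)-f_\star(\bxt)\right]^2
\leq288\,d^2L^2n^{-2/3}+96\,d^2(1-L)^2\left[\frac{\log(n^{1/d})}{n}\right]^{1/d}.
\end{equation}
\end{theorem}

Inequality \eqref{eqn:old} is the theorem of \citet{resmem}, with explicit constants.
Each term of \eqref{eqn:new} comes from one geometric fact:
\begin{itemize}
\item $T_1$ is small because the parameter ball is \emph{curved}. This forces $\|\btheta_n-\btheta_\infty\|\leq2L\|\frac1n\sum_iy_i\bx_i-\btheta_\star\|$.
\item $T_2$ is small because the covariate ball is \emph{convex}. Shrinking it toward $\bxt$ gives a region of known probability close to $\bxt$, even when $\bxt$ is on the boundary.
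\end{itemize}

\begin{remark}[A single sample]
The condition $n\geq2$ is implicit in \cite{resmem} and cannot be dropped.
For $n=1$, the expression \eqref{eqn:original} equals $d^2L^2$ and vanishes as $L\to0$, whereas the risk tends to $\E\ip{\btheta_\star}{\bxt-\bx_1}^2=2$.
The bound \eqref{eqn:new} covers this case too.
\end{remark}

\section{Discussion and future work}

\paragraph{Other covariate distributions.}
Our bound on $T_1$ uses only that the covariates are i.i.d.\ with $\E\,\bx_1\bx_1^{\mathsf T}=\bm I$ and $\|\bx_1\|\leq B$.
Our bound on $T_2$ uses only that they are uniform on a convex body of diameter at most $2B$.
Hence \eqref{eqn:new}, with $R^2$ in place of $d+2$, holds for the uniform distribution on any convex body that has identity second moment and lies within distance $R$ of the origin.

\paragraph{Sharpness.}
The exponent $2/d$ in \eqref{eqn:new} is optimal (cf.~Remark~\ref{rem:sharp}).
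We make no such claim for the first term, where we simply bound $\|\bh\|$ by the diameter of $\cB$.
We leave the exact order of $T_1$, jointly in $d$ and $n$, to future work.

\appendix

\section{A nearest neighbor estimate for the uniform distribution}
\label{sec:nn}

\begin{lemma}[Nearest neighbor distance]
\label{lem:nn}
Under Assumption~\ref{ass:dist}, $\E\|\bh\|^2\leq8B^2n^{-2/d}$.
\end{lemma}

\begin{proof}
Condition on $\bxt$ and let $t\in[0,1]$.
The set $\bxt+t(\cB-\bxt)$ lies in $\cB$ by convexity, so each $\bx_i$ falls in it with probability $t^d$.
All its points are within $2Bt$ of $\bxt$.
Therefore
\[
\Prob(\|\bh\|>2Bt)\leq(1-t^d)^n\leq e^{-nt^d}.
\]
Thus $W=(\|\bh\|/(2B))^d\in[0,1]$ satisfies $\Prob(W>s)\leq e^{-ns}$, and $\E W^2\leq\int_0^\infty2se^{-ns}\,\mathrm{d}s=2/n^2$.
By Jensen's inequality,
\[
\E\|\bh\|^2=4B^2\,\E\big[(W^2)^{1/d}\big]\leq4B^2(2/n^2)^{1/d}\leq8B^2n^{-2/d}.\qedhere
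\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

We bound $T_1$ in Section~\ref{sec:t1} and $T_2$ in Section~\ref{sec:t2}, and add the results in Section~\ref{sec:final}.

\subsection{Upper bound on \texorpdfstring{$T_1$}{T1}}
\label{sec:t1}

\begin{lemma}[Error of the base model]
\label{lem:cap}
Let $\bg=\frac1n\sum_{i=1}^ny_i\bx_i$.
Under Assumption~\ref{ass:target}, for any $\bx_1,\dots,\bx_n\in\R^d$ and any minimizer $\btheta_n$ in \eqref{eqn:erm},
\[
\|\btheta_n-\btheta_\infty\|\leq2L\|\bg-\btheta_\star\|.
\]
\end{lemma}

\begin{proof}
Let $\bu=\btheta_n-L\btheta_\star$, so that $\ip{\btheta_n}{\bx_i}-y_i=\ip{\bu}{\bx_i}-(1-L)y_i$.
The training loss of $\btheta_n$ is at most that of the feasible point $L\btheta_\star$.
Subtracting the two losses gives
\[
\frac1n\sum_{i=1}^n\ip{\bu}{\bx_i}^2-2(1-L)\ip{\bu}{\bg}\leq0,
\]
and hence $\ip{\bu}{\bg}\geq0$, because $L<1$.
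Next, expanding the constraint $\|L\btheta_\star+\bu\|^2\leq L^2$ gives
\begin{equation}
\label{eqn:feasible}
\|\bu\|^2\leq-2L\ip{\bu}{\btheta_\star}.
\end{equation}
Together these yield $\|\bu\|^2\leq2L\ip{\bu}{\bg-\btheta_\star}\leq2L\|\bu\|\,\|\bg-\btheta_\star\|$, which proves the claim.
\end{proof}

The vectors $y_i\bx_i=\bx_i\bx_i^{\mathsf T}\btheta_\star$ are i.i.d.\ with mean $\btheta_\star$, and $\E\|y_i\bx_i\|^2\leq B^2\,\E y_i^2=B^2$.
Their average therefore satisfies $\E\|\bg-\btheta_\star\|^2\leq B^2/n$, and Lemma~\ref{lem:cap} gives
\begin{equation}
\label{eqn:param}
\E\|\btheta_n-\btheta_\infty\|^2\leq4B^2L^2/n.
\end{equation}
Since $\|\bh\|\leq2B$ always, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eqn:t1}
T_1\leq4B^2\,\E\|\btheta_n-\btheta_\infty\|^2\leq16B^4L^2/n.
\end{equation}

\subsection{Upper bound on \texorpdfstring{$T_2$}{T2}}
\label{sec:t2}

We have $\|\btheta_\perp\|=1-L$, so by the Cauchy--Schwarz inequality and Lemma~\ref{lem:nn},
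\begin{equation}
\label{eqn:t2}
T_2\leq(1-L)^2\,\E\|\bh\|^2\leq8B^2(1-L)^2n^{-2/d}.
\end{equation}

\subsection{Test risk of ResMem}
\label{sec:final}

Substituting \eqref{eqn:t1} and \eqref{eqn:t2} into \eqref{eqn:decomp}, with $B^2=d+2$, proves \eqref{eqn:new}.
For $n\geq2$ we have $\log(n^{1/d})\geq1/(2d)\geq2^{-d}$, and so
\[
n^{-2/d}\leq n^{-1/d}\leq2\left[\frac{\log(n^{1/d})}{n}\right]^{1/d}.
\]
Together with $n^{-1}\leq n^{-2/3}$ and $d+2\leq3d\leq3d^2$, this turns \eqref{eqn:new} into \eqref{eqn:old}. \qed

\begin{remark}[Exact order of $T_2$]
\label{rem:sharp}
Although the proof does not need it, $T_2$ can be determined up to universal constants.
The nearest neighbor is almost surely unique, so the law of $\bh$ is invariant under orthogonal maps and $T_2=(1-L)^2\,\E\|\bh\|^2/d$.
A union bound gives $\Prob(\|\bh\|\leq Bt)\leq nt^d$, and taking $t=(2n)^{-1/d}$ shows that $\E\|\bh\|^2\geq\frac12B^2(2n)^{-2/d}$.
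Combining this with Lemma~\ref{lem:nn} and $d\leq B^2\leq3d$,
\[
\tfrac18(1-L)^2n^{-2/d}\leq T_2\leq24(1-L)^2n^{-2/d}.
\]
At $L=0$ the risk equals $T_2$, so the exponent $2/d$ in \eqref{eqn:new} cannot be increased.
\end{remark}

\end{document}
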